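# A Short Proof of Uniform Consistency for Distributed Bayesian Data Fusion

Claude

*Autonomous unpublished manuscript*

***Abstract*— Li, Zhou and Zhang showed that mobile sensors which pool their beliefs by weighted geometric averaging all learn a parameter from a finite set, with probability one. The graphs must be periodically strongly connected, the priors positive at the truth, and the likelihoods linearly independent over the sampled data. This note gives a short proof of their theorem from the inequality of arithmetic and geometric means and the maximal inequality for nonnegative supermartingales. It needs neither the convergence of matrix products nor any estimate of the disagreement between sensors. We make explicit two conventions of the original argument: the weights, including self-weights, are deterministic and bounded away from zero, and only locations visited infinitely often count as sampled. Examples show that the theorem is false without them. The sensors may move adaptively, and the likelihood ratios may be unbounded.**

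***Index Terms*— Bayesian Consistency, Distributed Data Fusion, Hellinger Distance, Supermartingales**

## I. Introduction

A team of robots can often locate a target that none of its members could locate alone. When the robots exchange beliefs over a changing network, however, one observation may reach a robot along several routes. The *Weighted Exponential Product* (WEP) rule avoids counting it repeatedly by taking a geometric mean of the incoming beliefs. Since this also discounts fresh evidence, one must show that every robot still learns the truth.

Li, Zhou and Zhang [1, Theorem V.2] give conditions for this property, which they call *uniform consistency*. Their proof uses Wolfowitz's theorem on products of stochastic matrices to sum a series of relative entropies. It passes to predictive distributions by the Borel–Cantelli lemma, Pinsker's inequality and dominated convergence. It then reaches the beliefs through three nested subsequences.

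The same rule is studied under the name of social learning [2], where shorter proofs are known under stronger assumptions. Nedić, Olshevsky and Uribe [3] treat time-varying directed graphs by combining the convergence of matrix products with a strong law of large numbers. They require i.i.d. measurements on a finite alphabet, with likelihoods bounded below. The argument closest to ours is that of Tsiligkaridis [4], who allows adaptive sensing. He compensates a network-wide geometric mean of the posterior odds by the information collected so far, obtains a martingale, and then bounds each agent's deviation from that mean. His proof requires a fixed graph and bounded log-likelihood ratios. Neither [3] nor [4] covers the Poisson measurements of [1].

In this note, each sensor is compensated separately, by an information counter that spreads through the network with the same weights as the beliefs. An *arithmetic* mean of the compensated square-root odds is then a supermartingale. Unlike a geometric mean, an arithmetic mean with weights bounded below controls every one of its terms. The consensus analysis needed in [1], [3] and [4] therefore disappears.

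The ingredients are known. Square roots of likelihood ratios go back to Kakutani [5]. They were used for Bayesian consistency by Walker [6], and Hellinger affinities were used for networks in [7]. Compensation by the realized information appears in [4]. Bounding a pooling rule by a linear one is used in [8], which builds on [9]. Convex Lyapunov functions with weights propagated backward in time are studied by Touri and Nedić [10]. Our contribution is the sensor-by-sensor compensation and the resulting proof.

## II. Background on Bayesian Data Fusion

Sensors $V=\{1,\dots,N\}$ move in a finite workspace $\mathcal X$ and estimate a fixed element $\theta^*$ of a finite set $\Theta$. All probabilities are computed under $\theta^*$.

### A. Measurement Model

At time $k\ge1$, sensor $i$ is at $x_k^i$ and records $z_k^i$. Its likelihood $p^i(z|\theta,x)$ is a probability mass function or a density in $z$. Integrals over $z$ are sums in the first case. In the second, functions that agree almost everywhere are identified. Let $\mathcal F_k$ be generated by all measurements up to time $k$ and all locations up to time $k+1$.

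**Assumption II.1** (Memoryless Sensors)**.** *Given $\mathcal F_{k-1}$, the measurement $z_k^i$ has distribution $p^i(\cdot|\theta^*,x_k^i)$.*

This follows from [1, Assumption II.1], which also asks for independence across sensors. Locations may depend on past data in any way.

### B. Distributed Bayesian Data Fusion

Starting from fixed priors $\pi_0^i$, the beliefs evolve by the WEP update [1, Eq. (5)]:

$$
\pi_k^i(\theta)\ \propto\ p^i(z_k^i|\theta,x_k^i)\prod_{j=1}^N\big[\pi_{k-1}^j(\theta)\big]^{P_k[i,j]}. \tag{1}
$$

Here $P_k$ is a row-stochastic matrix, $0^0=1$, and the right side is normalized over $\Theta$.

## III. Problem Formulation

The network at time $k$ is a directed graph $G_k=(V,E_k)$, where $(i,j)\in E_k$ means that $i$ listens to $j$.

**Definition III.1** (Periodic Connectivity)**.** *The network is **periodically connected** if, for some $T\ge1$, the union of any $T$ consecutive graphs is strongly connected.*

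**Assumption III.1** (Fusion Weights)**.** *The matrices $P_k$ are deterministic, and there is $\eta>0$ such that $P_k[i,j]\ge\eta$ whenever $i=j$ or $(i,j)\in E_k$.*

In [1], $P_k=I-\epsilon L_k$, where $L_k$ is a weighted Laplacian of $G_k$ with degrees at most $\Delta$. The proof there takes $P_k$ outside expectations and applies Wolfowitz's theorem to a finite set of matrices. It also uses a primitivity lemma from [11] that needs positive diagonals, as given by $0<\epsilon<1/\Delta$. Assumption III.1 holds in that setting, and allows infinitely many distinct matrices as well.

**Definition III.2** (Sampled Set)**.** *The **sampled set** $\mathcal S$ is the random set of pairs $(i,x)$ such that $x_k^i=x$ for infinitely many $k$.*

The statement in [1] does not say how often a location must be sampled. Its proof invokes identifiability at limit points of the sensor trajectories, and in a finite workspace these are the locations in $\mathcal S$. We impose no lower bound on the frequency of visits. Section VI shows that none of these conventions can simply be dropped.

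**Definition III.3** (Uniform Consistency)**.** *The estimators are **uniformly consistent** if, with probability 1 (w.p.1), $\pi_k^i(\theta^*)\to1$ for every $i\in V$.*

## IV. Propagation of the Fusion Weights

Write $\Phi_{k,t}=P_kP_{k-1}\cdots P_{t+1}$ for $k>t\ge0$, and $\Phi_{t,t}=I$. We need one standard fact about these row-stochastic matrices (see, e.g., [12]), and include its proof.

**Lemma IV.1.** *Let the network be periodically connected and satisfy Assumption III.1. With $B=(N-1)T$ and $\delta=\eta^B$,*

$$
\Phi_{k,t}[i,j]\ge\delta\qquad\text{for all } i,j\in V,\ \ t\ge 0,\ \ k\ge t+B. \tag{2}
$$

*Proof.* Fix $t$ and $j$, and let $R_k=\{i:\Phi_{k,t}[i,j]\ge\eta^{k-t}\}$, so that $R_t=\{j\}$. Since $\Phi_{k+1,t}=P_{k+1}\Phi_{k,t}$, the set $R_{k+1}$ contains $R_k$ and every sensor that listens to a member of $R_k$ at time $k+1$. By connectivity, the set gains a member in every $T$ steps until it equals $V$. This gives (2) for $k=t+B$. Further multiplication on the left by row-stochastic matrices preserves the bound. □

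## V. Convergence Analysis

The only probabilistic tool is the following inequality.

**Lemma V.1** (Ville's Inequality [13])**.** *If $M_0,\dots,M_K$ is a nonnegative supermartingale and $\lambda>0$, then $\mathbb P(\max_kM_k>\lambda)\le\mathbb E[M_0]/\lambda$.*

*Proof.* Let $\tau$ be the first $k$ with $M_k>\lambda$, or $K$ if there is none. Then $\lambda\,\mathbb P(\max_kM_k>\lambda)\le\mathbb E[M_\tau]\le\mathbb E[M_0]$. □

**Theorem V.2** (Cooperative Consistency Conditions [1])**.** *Under Assumptions II.1 and III.1, the estimators (1) are uniformly consistent provided that:*

(i) *the network is periodically connected;*

(ii) *$\pi_0^i(\theta^*)>0$ for every $i$;*

(iii) *w.p.1, the only coefficients satisfying $\sum_{\theta\in\Theta}c_\theta\,p^i(\cdot|\theta,x)=0$ for all $(i,x)\in\mathcal S$ are $c_\theta\equiv0$.*

*Proof.* W.p.1, every $p^i(z_k^i|\theta^*,x_k^i)$ is positive. By (ii) and induction, the update (1) is then well defined and $\pi_k^i(\theta^*)>0$. As $\Theta$ is finite, it suffices to fix $\theta\ne\theta^*$ and show that $\pi_k^i(\theta)\to0$ w.p.1.

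Consider the squared Hellinger distance

$$
h_k^i=1-\int\sqrt{p^i(z|\theta,x_k^i)\,p^i(z|\theta^*,x_k^i)}\,dz\ \in[0,1].
$$

It depends only on $(i,x_k^i)$, and it vanishes exactly when the two distributions coincide. Define vectors $w_k,s_k\in\mathbb R^N$ by

$$
w_0=0,\qquad w_k=P_kw_{k-1}+h_k,\qquad s_k^i=e^{w_k^i}\sqrt{\frac{\pi_k^i(\theta)}{\pi_k^i(\theta^*)}}.
$$

Then

$$
\pi_k^i(\theta)\le(s_k^i)^2e^{-2w_k^i}. \tag{3}
$$

We show that $s_k^i$ stays bounded while $w_k^i$ tends to infinity.

**(Step 1).** The normalizing constant in (1) cancels in the odds, so

$$
s_k^i=e^{h_k^i}\sqrt{\frac{p^i(z_k^i|\theta,x_k^i)}{p^i(z_k^i|\theta^*,x_k^i)}}\ \prod_{j=1}^N(s_{k-1}^j)^{P_k[i,j]}.
$$

Given $\mathcal F_{k-1}$, the square root has mean $1-h_k^i$ and the other factors are known. Since $e^h(1-h)\le1$, and a weighted geometric mean is at most the corresponding arithmetic mean,

$$
\mathbb E[s_k\,|\,\mathcal F_{k-1}]\le P_ks_{k-1}\qquad\text{entrywise}. \tag{4}
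$$

Fix $K$, and for $0\le k\le K$ let $M_k$ be the first entry of $\Phi_{K+B,k}\,s_k$. Because $\Phi_{K+B,k}P_k=\Phi_{K+B,k-1}$, inequality (4) makes $M_k$ a nonnegative supermartingale. It starts from $M_0\le C:=\max_is_0^i$, and $M_k\ge\delta\max_is_k^i$ by (2). Applying Lemma V.1 and letting $K\to\infty$ gives

$$
\mathbb P\Big(\sup_{k,i}s_k^i>\lambda\Big)\le\frac{C}{\delta\lambda}\qquad\text{for all }\lambda>0. \tag{5}
$$

Hence $\sup_{k,i}s_k^i<\infty$ w.p.1.

**(Step 2).** Since $w_k=\sum_{t=1}^k\Phi_{k,t}h_t$, the bound (2) gives

$$
w_k^i\ge\delta\sum_{t=1}^{k-B}\sum_{j=1}^Nh_t^j. \tag{6}
$$

By (iii), w.p.1 some $(j,x)\in\mathcal S$ has $p^j(\cdot|\theta,x)-p^j(\cdot|\theta^*,x)\ne0$. Each of the infinitely many visits of sensor $j$ to $x$ adds the same positive amount to the sum in (6). Thus $w_k^i\to\infty$ for every $i$, and (3) completes the proof. □

*Remark 1.* In [1], the linear relation in (iii) is tested only at the measurements actually recorded. For the mass functions and continuous densities considered there, independence over those values implies independence over all $z$, so that version is covered. Step 2 uses still less: each false parameter need only be distinguishable from $\theta^*$ somewhere in $\mathcal S$.

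*Remark 2.* Inequalities (3), (5) and (6) do not use (iii). Under the remaining hypotheses, for each $\theta\neq\theta^*$ and $\alpha\in(0,1)$, they show that with probability at least $1-\alpha$,

$$
\pi_k^i(\theta)\le\Big(\frac{C}{\delta\alpha}\Big)^2\exp\Big(-2\delta\sum_{t=1}^{k-B}\sum_{j=1}^Nh_t^j\Big)\qquad\text{for all }k\text{ and }i.
$$

This is a time-uniform bound of the kind obtained in [4]. Its exponent is cruder, but it allows time-varying graphs and unbounded likelihood ratios.

## VI. Examples

The examples below explain the conventions of Section III. They play no part in the proof.

### A. Failure Without the Conventions

Let $\Theta=\{\theta^*,\theta\}$, with uniform priors and binary measurements. At location $a$, the outcome $1$ has probability $2/3$ under $\theta^*$ and $1/3$ under $\theta$, so the two likelihoods are linearly independent. At location $b$, the measurement is a fair coin under both. Write $\ell_k^i=\log(\pi_k^i(\theta)/\pi_k^i(\theta^*))$.

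1. *Finitely many visits.* A single sensor stays at $a$ until it has seen both outcomes, and then stays at $b$. Linear independence holds over the recorded data, but the belief freezes with positive mass on $\theta$.

2. *Zero self-weights.* Two sensors swap beliefs at every step, which corresponds to $\epsilon=1/\Delta$. Sensor 1 is at $a$ at odd times and at $b$ at even times. Sensor 2 stays at $b$. Then $\pi_k^2$ is uniform for every odd $k$.

3. *Vanishing weights.* Sensor 1 stays at $a$, sensor 2 stays at $b$, and $P_k[1,2]=P_k[2,1]=2^{-k}$. Since $|\ell_k^i|\le k\log2$, we have $|\ell_k^2-\ell_{k-1}^2|\le2^{1-k}k\log2$. Thus $\ell_k^2$ stays bounded. Sensor 2 also fails to learn if it listens to nobody, so weak connectivity is not enough.

4. *Data-dependent weights.* Keep these two locations. Let both sensors put weight $3/4$ on whichever has the larger $\ell_{k-1}^j$, and $1/4$ on the other, with ties going to sensor 1. Their common fused log-odds equal $\ell_k^2$ and form a random walk. Its steps are $\frac34\log2$ with probability $\frac13$ and $-\frac14\log2$ with probability $\frac23$. The mean step is $\frac1{12}\log2>0$, so both beliefs converge to the false parameter.

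### B. The Network Simulated in [1]

Our proof uses connectivity and the lower bound $\eta$ only through (2). It therefore also applies to deterministic weights with some zero diagonal entries, whenever (2) holds for some $B$ and $\delta>0$.

The five-sensor network of period three in [1, Section VI] has $\epsilon=1/\Delta=1/2$ and is such a case. The matrix $Q=P_3P_2P_1$ has first row $(1,2,2,1,2)/8$ and first column $(1,1,2,2,2)^{\mathsf T}/8$, so all entries of $Q^2$ are at least $1/64$. Every product of eight or more consecutive matrices contains $Q^2$ as a factor, and the remaining factors are doubly stochastic. Hence (2) holds with $B=8$ and $\delta=1/64$.

## VII. Conclusion and Future Work

The consistency theorem of [1] follows from the linear inequality (4) and the positivity bound (2), without any analysis of consensus. The argument permits arbitrary adaptive motion, but it needs weights that do not react to the measurements. Example 4 shows that some such restriction is necessary. A natural next question is which data-dependent trust rules preserve consistency.
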